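# Dominating the kernel density estimator at no cost in efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric density estimators are designed to beat the kernel method near a parametric model, and losses at other densities are usually regarded as the price. We show that no price is necessary. Take a kernel estimator with any data-driven bandwidth in a polynomial range, in any dimension, and take any competing estimator. For all sample sizes above a fixed threshold, the competitor can be modified so that its mean integrated squared error is strictly smaller than that of the kernel estimator at every square integrable density, with no remainder term. At every bounded density the modification keeps the competitor's own first order performance, including full parametric efficiency. No such result holds for histograms, or for the corresponding smoother in normal regression. For the normal kernel with a fixed bandwidth we also find the largest gain that can be guaranteed at all densities simultaneously. In dimension $d$ it has exact order $n^{-2/(d+2)}$ times the leading variance term.

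**Key words:** *admissibility, bandwidth selection, density estimation, exact domination, reversibility, semiparametric*

## 1. Introduction and summary.

Suppose $X_1,\dots,X_n$ are independent observations from a density $f$ in the class $\mathcal F$ of all square integrable densities on $\mathbb R^d$. For an estimator $T$ write ${\rm ise}(T)=\|T-f\|^2$, with the $L^2$ norm, and ${\rm mise}(T,f)={\rm E}_f\,{\rm ise}(T)$. The kernel estimator $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$, where $K_h=h^{-d}K(\cdot/h)$, has
$$
{\rm mise}(\hat f_h,f)=\|K_h*f-f\|^2+(nh^d)^{-1}\|K\|^2-n^{-1}\|K_h*f\|^2. \tag{1.1}
$$
Throughout, $K$ is either the standard normal density or a symmetric Lipschitz density with compact support and $K(0)>0$.

Efron and Tibshirani (1996) tilt this estimator to make it reproduce selected sample moments. Hjort (1995) derived the bias and variance of their method and compared it with several relatives. He found that it gains near the normal family and loses at some other densities, and he cautioned against hoping for a uniform improvement. His comparison leaves a more basic question open. Must an estimator that does much better than the kernel method somewhere do worse somewhere else?

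The answer is no. Fix any $a\ge1$. A *selector* is an arbitrary measurable function $\hat h$ of the sample with values in $[n^{-a},n^a]$, and we write $\hat f=\hat f_{\hat h}$. This covers cross-validation, plug-in and reference rules, truncated to that interval. Put
$$
\ell=\log n,\qquad m=\lceil n^{9/10}\rceil,\qquad N=n-2m .
$$
A *competitor* is an arbitrary $L^2$-valued estimator $T$ computed from $X_1,\dots,X_N$; note that $N/n\to1$. Let $\mathcal F_M$ consist of the densities $f\le M$ whose characteristic function satisfies $|\varphi(t)|\ge\frac12$ for $|t|\le1/M$. Every bounded density belongs to some $\mathcal F_M$. The main result is proved in Section 4.

**Theorem 1.** *There are constants $n_0$ and $C$, depending only on $K,d,a$, with the following property. For every $n\ge n_0$, every selector and every competitor, there is an estimator $\tilde f$, always a probability density, such that*
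$$
{\rm mise}(\tilde f,f)\le{\rm mise}(\hat f,f)-e^{-C\ell^2}\qquad\text{for every }f\in\mathcal F. \tag{1.2}
$$
*For each $M$, and all $n\ge n_1(M,K,d,a)$, the same estimator satisfies*
$$
{\rm mise}(\tilde f,f)\le(1+n^{-1/25})\,{\rm mise}(T,f)+e^{-\ell^2}\qquad\text{for every }f\in\mathcal F_M. \tag{1.3}
$$

Statement (1.2) holds at a fixed sample size, for all densities at once, without smoothness, boundedness or tail conditions. The remainder in (1.3) is smaller than every power of $n$, so even a competitor with risk of order $1/n$ keeps its leading constant. In particular, one estimator can be fully efficient under a parametric model and strictly better than the cross-validated kernel estimator however wrong the model is.

The gain is large wherever the competitor is good. It is natural to ask how large a gain can be promised everywhere.

**Theorem 2.** *Let $K$ be the normal kernel. There are positive constants $c,C,n_0$, depending only on $d$, such that for $n\ge n_0$ and every non-random $h>0$,*
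$$
c\,\frac{n^{-2/(d+2)}}{nh^d}\le\sup_T\inf_{f\in\mathcal F}\{{\rm mise}(\hat f_h,f)-{\rm mise}(T,f)\}\le C\,\frac{n^{-2/(d+2)}}{nh^d}. \tag{1.4}
$$
*The supremum is over all estimators based on the $n$ observations, and the lower bound is attained by one that is a probability density.*

Thus Hjort's caution has a precise counterpart for all estimators: no fixed fraction of the variance term in (1.1) can be saved at every density. On the line, the fraction that can be saved has order $n^{-2/3}$.

Section 2 relates these results to earlier work, and Section 3 gives applications and two contrasting cases. The proofs follow in Sections 4 and 5. Section 6 collects some further remarks.

## 2. Relation to other results.

The aim of gaining near a parametric family while losing little elsewhere is shared by Olkin and Spiegelman (1987), Hjort and Glad (1995), Hjort and Jones (1996) and Efron and Tibshirani (1996). The comparisons available for such methods, including Hjort's (1995), concern one density at a time, through asymptotics or test cases.

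Exact comparisons over all densities were studied by Cline (1988). He showed that a kernel is admissible *among kernel estimators* precisely when its Fourier transform takes values in $[0,1]$. The normal kernel passes this test, so it cannot be uniformly improved by changing the kernel.

The closest general guarantees are oracle inequalities, which go back to the asymptotic optimality theorem of Stone (1984). For a class of kernels including the normal, Rigollet and Tsybakov (2007) obtain risk at most $(1+C/\ell)\inf_h{\rm mise}(\hat f_h,f)+C\ell^3/n$ at bounded densities. See also Lacour, Massart and Rivoirard (2017). Bellec (2017) obtains leading constant one, with a remainder of order $1/n$, for a fixed finite dictionary, and shows that this order cannot be improved in general. These results compare with many estimators at once, but their remainders are positive and grow with $\sup f$. Theorem 1 singles out one estimator and makes the remainder against it negative throughout $\mathcal F$. We know of no published result that combines (1.2) with (1.3), or that gives (1.4).

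Several ideas in the proofs are borrowed. West (1991) showed that kernel estimators fail a consistency property of Bayesian predictive densities. Connections between prediction, incoherence and reversible Markov chains are developed by Eaton (1992) and Eaton and Sudderth (1999). Section 4.1 uses Kolmogorov's cycle criterion for reversibility (Kelly, 1979) in a quantitative form. Mere inadmissibility would not suffice here: the gain must be uniform in $f$, and large enough to pay for the errors of a test.

The upper bound in (1.4) uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Its prior makes the kernel an approximate Wiener filter, in the spirit of Pinsker (1980). Turning an estimate into a density by projection follows Glad, Hjort and Ushakov (2003).

## 3. Applications, and two comparisons.

**3.1. Parametric competitors.** Let $d=1$ and let $T$ be the normal density fitted by maximum likelihood. At a normal density with standard deviation $\sigma$ its risk is $\{7+o(1)\}/(16\sqrt\pi\,\sigma n)$, and (1.3) gives this bound for $\tilde f$ too. The proof shows that $\tilde f$ then *equals* the fitted normal density with probability tending to one. At every other density (1.2) still applies. Any other parametric family can be used in the same way.

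**3.2. The test cases.** Hjort (1995) tabulates bias ratios, relative to the kernel method, for ten of the normal mixtures of Marron and Wand (1992). The second order Efron–Tibshirani estimator has a ratio above one in four of them. Two choices of competitor are instructive.

(i) If $T$ is the Efron–Tibshirani estimator, then $\tilde f$ keeps its first order gains and has none of its losses. The same holds for each of the other methods in that table.

(ii) Let $T$ be the inverse Fourier transform of the empirical characteristic function restricted to $|t|\le\ell$. At a finite normal mixture its squared bias is smaller than every power of $n$, and its integrated variance is at most $\ell/(\pi N)$. So $\tilde f$ has risk $O(n^{-1}\log n)$ at all the test cases, against $n^{-4/5}$ for the best fixed bandwidth, and still satisfies (1.2).

**3.3. Where the conclusion fails.** Theorem 1 is not a general fact about smoothers. Consider a histogram on a fixed partition into congruent cubes, and suppose an estimator has no larger risk at any $f\in\mathcal F$. Restrict attention to step densities on finitely many cells. Project the estimator onto the step functions on these cells, and then take its conditional mean given the cell counts. Each operation lowers the risk unless it changes nothing.

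Relative frequencies are admissible for multinomial probabilities under squared error (Johnson, 1971; Brown, 1981). By strict convexity of the loss, the estimator therefore equals the histogram for almost every sample in these cells. The cells were arbitrary, so never losing to a histogram rules out gaining anything over it.

Similarly, let $Y\sim N(\theta,I)$. Cohen (1966) proved that $SY$ is admissible under squared error if $S$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal one. This covers the periodic normal kernel smoother on an equispaced design. In that regression model a gain at one function forces a loss at another.

## 4. Proof of the main result.

We first construct a correction to $\hat f$ that gains at least $e^{-C\ell^2}$ at every density. We then switch to the competitor when a test shows it to be better. The test errs with probability about $e^{-\ell^3}$, so the correction pays for all its mistakes. Constants $c,C$ depend only on $K,d,a$ unless stated otherwise, and $n$ is taken large in terms of these.

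**4.1. A gain at every density.** The following is slightly more general than we need.

**Proposition.** *Let $p(\cdot\,|X)$ be a probability density depending measurably on the sample $X=(X_1,\dots,X_n)$, with $n^{-a}\hat f\le p\le n^a\hat f$ everywhere, for some selector. There is a statistic $g(\cdot\,|X)$ such that $0\le g\le1$, $\|g\|^2\le n^C$, and*
$$
{\rm E}_f\langle g,p-f\rangle\ge e^{-C\ell^2}\qquad\text{for every density }f. \tag{4.1}
$$

*Proof.* We have $p\le\bar p:=n^{a+ad}\sup K$. Let $X_{n+1}$ be a further observation. Call a function $\phi(X)$ *balanced with bound $B$* if there is a measurable $g_0$ with $|g_0|\le B$ and
$$
\phi(X)=\int g_0(y|X)\,p(y|X)\,dy,\qquad {\rm E}_f\,g_0(X_{n+1}|X)=0\ \text{ for all }f.
$$
Sums of balanced functions are balanced, and the bounds add. We shall construct one that is bounded away from zero on the whole sample space.

*Step 1: two kinds of balanced functions.* Let $X^{i,y}$ be the sample with $X_i$ replaced by $y$, and define
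$$
Q_i\phi(X)=\int\phi(X^{i,y})\,p(y|X)\,dy .
$$
If $0\le\phi\le\bar p$, then $Q_i\phi-\phi$ is balanced with bound $\bar p$. Indeed, take $g_0=\phi(X^{i,y})-\phi(X)$ and note that interchanging $X_i$ and $X_{n+1}$ changes its sign.

For the second kind, fix all observations except the $i$th, and write $p_{xy}=p(y|X^{i,x})$. Put
$$
\Pi^+=p_{xy}p_{yz}p_{zx},\qquad \Pi^-=p_{xz}p_{zy}p_{yx},\qquad
\chi_i(X)=\iint(\Pi^+-\Pi^-)_+\,dy\,dz\quad\text{at }x=X_i .
$$
Then $0\le\chi_i\le\bar p$. The indicator $s(x,y,z)$ of $\{\Pi^+>\Pi^-\}$ is invariant under cyclic shifts. Let
$$
A(x,y)=\int s(x,y,z)\{p_{yz}p_{zx}+p_{xz}p_{yz}+p_{xz}p_{zy}\}\,dz,
$$
so that $0\le A\le3\bar p$. Then
$$
\begin{aligned}
\int A(x,y)p_{xy}\,dy&=\iint s\,\{\Pi^++p_{xy}p_{xz}p_{yz}+p_{xy}p_{xz}p_{zy}\}\,dy\,dz,\\
\int A(z,x)p_{xz}\,dz&=\iint s\,\{p_{xy}p_{xz}p_{yz}+p_{xy}p_{xz}p_{zy}+\Pi^-\}\,dy\,dz .
\end{aligned}
$$
The difference is $\chi_i$. Hence $\chi_i$ is balanced with bound $3\bar p$, through the antisymmetric function $g_0=A(X_i,y)-A(y,X_i)$.

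*Step 2: a dichotomy.* Choose $r_0>0$ with $K(u)\ge K(0)/2$ for $|u|\le r_0$. Call a point *anchored* if it lies within $r_0n^{-a}$ of $X_n$. At an anchored point $p\ge n^{-C_1}$, whatever the values of $X_1,\dots,X_{n-1}$.

We claim that if $i<n$ and $X_i$ is anchored, then
$$
\chi_i(X)\ge n^{-C_2}\qquad\text{or}\qquad
\int 1\{\hat h(X^{i,y})<0.9\,\hat h(X)\}\,p(y|X)\,dy\ge n^{-C_2}. \tag{4.2}
$$
Let $\pi(R)$ be the probability under $K$ that the first coordinate exceeds $R$. For compactly supported $K$, take $R$ to be $0.9$ times the largest first coordinate in the support. Then $\pi(R)>0$ and $\pi(1.9R)=0$. For the normal kernel take $R^2$ to be a large constant times $\ell$. Then $\pi(R)^2\ge e^{-1.1R^2}$ and $\pi(1.9R)\le e^{-1.8R^2}$. In either case $\theta=n^{-a-1}\pi(R)$ satisfies
$$
\theta\ge n^{-C},\qquad \bar p\,n^a\pi(1.9R)\le\tfrac14\theta^2n^{-C_1}. \tag{4.3}
$$

Write $x=X_i$ and $h=\hat h(X)$, and let $\xi$ be the largest first coordinate in the sample. The half-space $\{y_1>\xi+Rh\}$ has mass at least $\theta$ under $p(\cdot\,|X)$. Let $\mathcal Y$ be the part of it on which $\hat h(X^{i,y})\ge0.9h$. If $\mathcal Y$ has mass below $\theta/2$, the second alternative in (4.2) holds.

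Otherwise put $\mathcal Z=\{z_1>\xi+1.9Rh\}$. For $y\in\mathcal Y$, the kernel centred at the observation $y$ gives $\int_{\mathcal Z}p_{yz}\,dz\ge\theta$. Also $p_{zx}\ge n^{-C_1}$, because $x$ is anchored. Therefore
$$
\iint_{\mathcal Y\times\mathcal Z}\Pi^+\ge\tfrac12\theta^2n^{-C_1},\qquad
\iint_{\mathcal Y\times\mathcal Z}\Pi^-\le\bar p\int_{\mathcal Z}p_{xz}\,dz\le\bar p\,n^a\pi(1.9R).
$$
By (4.3) the first alternative holds.

*Step 3: the bandwidth cannot keep shrinking.* Let $J$ be the least integer with $0.9^J<n^{-2a}$, so $J\le C\ell<n$. Define $\phi_{J+1}=0$ and $\phi_i=\chi_i+Q_i\phi_{i+1}$. We claim that
$$
\phi_i(X)\ge n^{-C_2(J+1-i)}\quad\text{if }X_i,\dots,X_J\text{ are anchored and }\hat h(X)\le0.9^{\,i-1}n^a .
$$
For $i=J+1$ no sample satisfies the condition. The step from $i+1$ to $i$ is (4.2), since replacing $X_i$ leaves $X_{i+1},\dots,X_J$ anchored.

A draw from $p$ is anchored with probability at least $n^{-C}$, whatever the sample. Consequently
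$$
\phi:=Q_1\cdots Q_J\phi_1\ge n^{-CJ}\ge e^{-C\ell^2}\qquad\text{everywhere}.
$$
This function is a sum of $J$ terms of the form $Q_{k_1}\cdots Q_{k_r}\chi_i$, with $r\le2J$. Each such term equals
$$
\chi_i+\sum_{j=1}^r(Q_{k_j}-1)Q_{k_{j+1}}\cdots Q_{k_r}\chi_i .
$$
By Step 1, $\phi$ is balanced with a bound $B\le n^C$.

*Step 4: square integrability.* Let $g_0$ represent $\phi$. Set $g=\frac12(1+g_0/B)$ within distance $n^{a+1}$ of the sample points, and $g=0$ elsewhere. Then $0\le g\le1$, $\|g\|^2\le n^C$ and ${\rm E}_f\langle g,f\rangle\le\frac12$. The mass of $p$ in the discarded region is at most $e^{-n}$, so $\langle g,p\rangle\ge\frac12+\phi/(2B)-e^{-n}$. This proves (4.1). $\square$

Apply the Proposition with $p=\hat f$. Let $\gamma$ be the right side of (4.1), and put $f^\circ=\hat f-\gamma^2g$. Expanding the square gives, for every $f\in\mathcal F$,
$$
{\rm mise}(f^\circ,f)\le{\rm mise}(\hat f,f)-\gamma^3,\qquad
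|{\rm ise}(f^\circ)-{\rm ise}(\hat f)|\le2\gamma^2+\gamma^4n^C\le n^{-2}. \tag{4.4}
$$

**4.2. The switch, and proof of (1.2).** Replace $T$ by its projection onto the closed convex set $\{0\le g\le\ell,\ \int g\le1\}$. This does not increase its loss when $f\le\ell$.

Choose a grid of at most $n^C$ bandwidths in $[n^{-a},n^a]$, such that each value of $\hat h$ has a grid point $\bar h$ with $\sup|K_{\hat h}-K_{\bar h}|\le n^{-2}/4$. Since $\hat f$, $\hat f_{\bar h}$ and $f$ are densities,
$$
|{\rm ise}(\hat f)-{\rm ise}(\hat f_{\bar h})|\le n^{-2}. \tag{4.5}
$$

Split the last $2m$ observations into blocks $B_1,B_2$ of size $m$, and let $P_j$ denote averaging over $B_j$. For $h$ in the grid put
$$
e_h=\frac1n\Big(\sum_{i\in B_1}-\sum_{i\in B_2}\Big)K_h(\cdot-X_i),\qquad
g_1=\hat f_h-e_h-T,\qquad g_2=\hat f_h+e_h-T .
$$
The function $g_j$ does not involve block $B_j$, and $|g_j|\le b_h:=2\sup\hat f_h+\ell$. The loss difference and its estimate are
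$$
\begin{aligned}
D_h&={\rm ise}(\hat f_h)-{\rm ise}(T)=\|\hat f_h\|^2-\|T\|^2-\langle g_1+g_2,f\rangle,\\
\hat D_h&=\|\hat f_h\|^2-\|T\|^2-P_1g_1-P_2g_2 .
\end{aligned}
$$

We use the empirical Bernstein inequality of Audibert, Munos and Szepesvári (2009, Theorem 1). It concerns $m$ independent copies of a variable taking values in an interval of length $b$, with empirical variance $\hat v$. With probability at least $1-3e^{-y}$, their average is within $(2\hat vy/m)^{1/2}+3by/m$ of its mean. Apply it to $g_j$, conditionally on the observations outside $B_j$, with $y=\ell^3$, and put
$$
\rho_h=\sum_{j=1,2}\{(2\ell^3P_jg_j^2/m)^{1/2}+6\ell^3b_h/m\}.
$$
For every $f$, the event $\mathcal A$ that $|\hat D_h-D_h|\le\rho_h$ for all grid points has probability at least $1-n^Ce^{-\ell^3}$.

Now define
$$
f^*=\begin{cases}T&\text{if }\hat D_{\bar h}>\rho_{\bar h}+2n^{-2},\\ f^\circ&\text{otherwise.}\end{cases} \tag{4.6}
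$$
On $\mathcal A$, (4.4) and (4.5) give ${\rm ise}(f^*)\le{\rm ise}(f^\circ)$. On its complement we still have
$$
{\rm ise}(T)-{\rm ise}(f^\circ)\le\|T\|^2+2\langle f^\circ,f\rangle\le\ell+2\sup\hat f\le n^C .
$$
Hence ${\rm mise}(f^*,f)\le{\rm mise}(\hat f,f)-\gamma^3+n^Ce^{-\ell^3}$.

Finally, project $f^*$ onto $\{g\ge0,\ \int g\le1\}$, which does not increase the loss. Supply any missing mass as a multiple of the density $K_{e^n}$, and call the result $\tilde f$. This adds at most $3\sup K_{e^n}\le Ce^{-n}$ to the loss. Both error terms are negligible compared with $\gamma^3$, and (1.2) follows.

**4.3. Proof of (1.3).** Let $f\in\mathcal F_M$, and allow constants to depend on $M$. Put
$$
v_h=\|K_h\|^2/n,\qquad \beta_h=\|K_h*f-f\|^2,\qquad w_h=v_h+\beta_h .
$$
The Fourier transform $k$ of $K$ satisfies $1-k(t)\ge c\min(1,|t|^2)$. By Parseval's identity and the definition of $\mathcal F_M$, we get $\beta_h\ge c\min(1,h^4)$. So
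$$
w_h\ge cn^{-4/(d+4)}\ge cn^{-4/5}. \tag{4.7}
$$

We claim that, outside an event of probability $n^Ce^{-\ell^3}$, all grid points satisfy
$$
{\rm ise}(\hat f_h)\ge\tfrac12w_h,\quad \|e_h\|^2\le v_h,\quad b_h\le C\ell^3(1+v_h),\quad
P_jg_j^2\le2M\|g_j\|^2+C\ell^3b_h^2/m. \tag{4.8}
$$

For the first bound let $\zeta=\hat f_h-K_h*f$. For a unit vector $u\in L^2$, the variable $(K_h*u)(X_1)$ has second moment at most $M$ and is bounded by $(nv_h)^{1/2}$. Bernstein's inequality therefore makes $\langle K_h*f-f,\zeta\rangle=o(w_h)$ with the required probability.

Next we use Talagrand's (1996) inequality in the following form. Let $S$ be the norm of a sum of $n$ independent copies of a centred Hilbert space variable, of norm at most $U$ and with variance at most $\sigma^2$ in every direction. Then
$$
|S-{\rm E}S|\le C\{y(n\sigma^2+U\,{\rm E}S)\}^{1/2}+CUy
$$
with probability at least $1-Ce^{-y}$. In our case, for $y\ge1$, this gives
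$$
\big|\|\zeta\|-{\rm E}\|\zeta\|\big|\le Cy\,(n^{-1/2}+n^{-1/4}v_h^{1/2}).
$$
Integrating the tail shows that ${\rm Var}\|\zeta\|=o(w_h)$. Also ${\rm E}\|\zeta\|^2=v_h-O(1/n)$. Taking $y=\ell^3$ yields $\|\zeta\|^2=v_h+o(w_h)$, which proves the first bound.

For the second, $e_h$ is a sum of $m$ independent centred terms of norm at most $2\|K_h\|/n$. The bounded differences inequality gives $\|e_h\|^2\le C\ell^3(m/n)v_h\le v_h$.

For the third, $\sup\hat f_h$ is at most $C/(nh^d)$ times the largest count in a lattice cube of side $h$. Each occupied cube lies within $h\sqrt d$ of an observation. Binomial tail bounds for these $n$ balls bound the count by $C(nh^d+\ell^3)$.

The fourth is Bernstein's inequality for $g_j^2$, conditionally on the observations outside $B_j$. This proves (4.8).

Write $E_h={\rm ise}(\hat f_h)+{\rm ise}(T)$. Under (4.8) we have $E_h\ge w_h/2$ and $\|g_j\|^2\le CE_h$. By (4.7),
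$$
\rho_h\le C(\ell^3E_h/m)^{1/2}+C\ell^6(1+v_h)/m\le C\ell^2n^{-1/20}E_h .
$$
Suppose that $\mathcal A$ and (4.8) hold and that (4.6) does not select $T$. Then $D_{\bar h}\le2\rho_{\bar h}+2n^{-2}\le C\ell^2n^{-1/20}E_{\bar h}$. Together with (4.4) and (4.5), this gives
$$
{\rm ise}(f^*)\le(1+n^{-1/25})\,{\rm ise}(T).
$$
If $T$ is selected, the inequality is trivial. On the exceptional events the loss is at most $n^C$. Taking expectations proves (1.3). $\square$

The argument also shows that $T$ is selected with probability tending to one whenever ${\rm ise}(T)=o_p(n^{-4/(d+4)})$, as was used in Section 3.1.

## 5. The size of the uniform gain.

We now prove Theorem 2. By rescaling take $h=1$, and write $\hat f=\hat f_1$. Put
$$
\delta=n^{-1/(d+2)},\qquad \mu=\delta^2/n=\delta^{d+4}=\delta^{-d}/n^2 .
$$
The claim is that the best uniform gain has order $\mu$. Constants now depend only on $d$. Let $k(t)=e^{-|t|^2/2}$, $q=1-k$ and $r=1/q$. Frequency integrals include the factor $(2\pi)^{-d}$.

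**5.1. An estimator that attains it.** Let $P$ be the empirical measure and $\nu=P-f$, with Fourier transforms $\hat P$ and $\hat\nu$. Write $w[\cdot]$ for the operator that multiplies Fourier transforms by $w$. Then $f-\hat f=q[P]-\nu$. Adding a correction $G$ to $\hat f$ lowers the risk by $2\Delta(G)-{\rm E}\|G\|^2$, where $\Delta(G)={\rm E}\langle G,f-\hat f\rangle$. Define
$$
I={\rm E}|\hat P|^2=|\varphi|^2+\frac{1-|\varphi|^2}n,\qquad
J=\int_{\delta\le|t|\le5}I,\qquad \Lambda^2=\frac{\delta^d+J}{n^2}.
$$
Thus $\int_{|t|\le5}|\varphi|^2\le\int_{|t|\le5}I\le Cn^2\Lambda^2$. We use three corrections. The third produces the gain, and the first two absorb its error terms.

*A linear correction.* For bounded even $w$ of compact support,
$$
\Delta(w[P])=\int w\{qI-(1-|\varphi|^2)/n\},\qquad {\rm E}\|w[P]\|^2=\int w^2I. \tag{5.1}
$$
Take $G_1=w[P]$ with $w=r\,1\{\delta\le|t|\le5\}$. Since $w\le C\delta^{-2}$ and $\int w\le C/\delta$,
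$$
\Delta(G_1)\ge J-C\delta^{d+1},\qquad {\rm E}\|G_1\|^2\le C\delta^{-4}J. \tag{5.2}
$$

*A correction for large oscillations.* Fix a unit vector $e$. For $j=1,2$ let $\alpha_j\ge0$ be smooth and even, and positive exactly on the open balls of radius $1/8$ about $\pm je$. Define two-component fields $Y,Z$ by $Y_j=\alpha_j[P]$ and $Z_j=(r\alpha_j)[\nu]$, and put $\bar Y={\rm E}Y$.

Each component of $Z$ and of $Y-\bar Y$ has the form $A*\nu$, where $A$ is a fixed Schwartz function and $A^2$ has spectrum in $|t|\le5$. The formula for the fourth moment of an average gives ${\rm E}(A*\nu)^4\le3n^{-2}(A^2*f)^2+Cn^{-3}A^4*f$. Hence
$$
{\rm E}\int(|Y-\bar Y|^4+|Z|^4)\le C\Lambda^2. \tag{5.3}
$$

For a map $V:\mathbb R^2\to\mathbb R^2$ let $G_V=\sum_j(r\alpha_j)[V_j(Y)]$. Then
$$
\Delta(G_V)={\rm E}\int V(Y)\cdot(Y-Z),\qquad {\rm E}\|G_V\|^2\le C\,{\rm E}\int|V(Y)|^2. \tag{5.4}
$$
For $0<\tau\le1$, to be chosen below, put
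$$
H(y)=\frac{|y|^4}{\tau^2+|y|^2},\qquad W(y)=\frac{|y|^2y}{\tau^2+|y|^2},\qquad \mathcal H={\rm E}\int H(Y).
$$
No constant below depends on $\tau$. The convex function $\{(\tau^2+|y|^2)^{1/2}-\tau\}^2$ lies between $H/4$ and $H$, so $\int H(\bar Y)\le4\mathcal H$.

We have $W(y)\cdot y=H(y)$ and $|W|^2\le H$. Also $|W(y)||z|\le H(y)/2+8|z|^4/\tau^2$, as one sees by separating the cases $|z|\le|y|/2$ and $|z|>|y|/2$. So $G_2=G_W$ satisfies
$$
\Delta(G_2)\ge\mathcal H/2-C\Lambda^2/\tau^2,\qquad {\rm E}\|G_2\|^2\le C\mathcal H. \tag{5.5}
$$

*A quadratic correction.* Let $V^0(y)=(-y_1y_2,\,y_1^2)$, which is orthogonal to $y$. For frequencies with $s+t+u=0$ put $\omega=\alpha_1(s)\alpha_1(t)\alpha_2(u)$, and write arguments as subscripts. By (5.4),
$$
\Delta(G_{V^0})=\iint\omega\,\{r_t\,{\rm E}\hat P_s\hat P_u\hat\nu_t-r_u\,{\rm E}\hat P_s\hat P_t\hat\nu_u\}\,ds\,dt .
$$
Sorting the triple sum by coincidences of indices gives
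$$
{\rm E}\hat P_s\hat P_u\hat\nu_t=\frac{I_s+I_u}n-\frac{1+|\varphi_t|^2}{n^2}-\frac{2(n-1)}{n^2}\varphi_s\varphi_t\varphi_u .
$$
The terms $|\varphi|^2/n^2$ contribute $O(\Lambda^2)$. Transformed back to space, the triple products contribute at most $Cn^{-1}\sum_j\int|\bar Y|^2\,|(r\alpha_j)[f]|$. This is $O(\Lambda\mathcal H^{1/2})$, because $\bar Y$ is bounded and so $|\bar Y|^4\le CH(\bar Y)$.

Let $b$ be the bounded even function, supported where $\alpha_1$ or $\alpha_2$ is, such that
$$
\int bF=\iint\omega\,\{r_t(F_s+F_u)-r_u(F_s+F_t)\}
$$
for all $F$ continuous on that support. We have shown that
$$
\Delta(G_{V^0})=n^{-1}\int bI-n^{-2}\iint\omega\,(r_t-r_u)+O(\Lambda^2+\Lambda\mathcal H^{1/2}).
$$
By (5.1), subtracting $n^{-1}(br)[P]$ from the correction replaces the first term by $n^{-2}\int br+O(\Lambda^2)$. Since $\int br=\iint\omega\,r_s(r_t-r_u)$, the leading term becomes $\kappa/n^2$, where
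$$
\kappa=\iint\omega\,(r_s-1)(r_t-r_u)>0 .
$$
Positivity holds because $r>1$, $r$ decreases with the modulus of its argument, and $|t|<|u|$ where $\omega>0$. The essential point is that $\kappa$ does not depend on $f$.

To control the variance, replace $V^0$ by $V=\tau^2V^0/(\tau^2+|y|^2)$. This is still orthogonal to $y$, and $|V|^2\le\tau^2H$. The difference $U=V^0-V$ has derivative bounded by $C|W(y)|$, which increases with $|y|$. Since ${\rm E}Z=0$, the change in $\Delta$ has size
$$
\Big|{\rm E}\int\{U(Y)-U(\bar Y)\}\cdot Z\Big|\le C\,{\rm E}\int(|W(Y)|+|W(\bar Y)|)\,|Y-\bar Y|\,|Z|\le C\Lambda\mathcal H^{1/2},
$$
by (5.3). Thus $G_3=G_V-n^{-1}(br)[P]$ satisfies
$$
\Delta(G_3)\ge\kappa/n^2-C(\Lambda^2+\Lambda\mathcal H^{1/2}),\qquad
{\rm E}\|G_3\|^2\le C(\tau^2\mathcal H+\Lambda^2). \tag{5.6}
$$

*Combining the three.* Take
$$
G=c_1\delta^4G_1+c_1G_2+\eta\delta^{-d}G_3,\qquad \tau=\eta^{-2/3}\delta^d .
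$$
Here $c_1$ is a small constant, $\eta$ is a smaller one chosen next, and $n$ is so large that $\tau\le1$ and $\delta\le\eta^{4/3}$. Note that $\delta^{-2d}\Lambda^2=\mu+\delta^4J$. Use (5.2), (5.5), (5.6) and the inequality $\eta\sqrt{xy}\le\eta^{4/3}x+\eta^{2/3}y$ to get
$$
2\Delta(G)-{\rm E}\|G\|^2\ge2\eta\kappa\mu+c_1\delta^4J+\tfrac12c_1\mathcal H-C\eta^{4/3}(\mu+\delta^4J)-C\eta^{2/3}\mathcal H .
$$
For small $\eta$ this is at least $\eta\kappa\mu$, for every $f\in\mathcal F$. The last step of Section 4.2 turns $\hat f+G$ into a density at negligible cost. This proves the lower bound in (1.4).

**5.2. A prior that limits it.** We construct a prior on $\mathcal F$ with ${\rm E}\|\hat f-{\rm E}(f|X)\|^2\le C\mu$. No estimator can then gain more than $C\mu$ on average under the prior, which gives the upper bound in (1.4).

Let $L=1/\delta$ and $\Omega=[-L,L]^d$. Write $Kg=K*g$ and $Q=1-K$, let $K_\Omega$ be the compression of $K$ to $L^2(\Omega)$, and put $k_x=K(x-\cdot)1_\Omega$. The operator $K_\Omega$ is positive and compact, with norm below one. Let $u$ be the centred Gaussian field on $\Omega$ with covariance operator $(4n)^{-1}K_\Omega(1-K_\Omega)^{-1}$. That is,
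$$
4n\,{\rm E}\,u(x)u(y)=K(x-y)+\langle k_x,(1-K_\Omega)^{-1}k_y\rangle .
$$
This covariance is smooth, so $u$ can be taken continuous on $\Omega$. Set $u=0$ outside $\Omega$.

*Bounds for the field.* For $A\in L^2(\Omega)$, the quantity $\langle A,(1-K_\Omega)^{-1}A\rangle$ is the supremum of $\langle A,g\rangle^2$ over $g\in L^2(\Omega)$ with $\langle g,Qg\rangle\le1$. Consider such a $g$. Its Fourier transform is bounded by $|\Omega|^{1/2}\|g\|$, so the frequencies $|t|\le c\delta$ carry at most half of $\|g\|^2$. Hence $\|g\|^2\le CL^2$. By the Cauchy–Schwarz inequality in frequency,
$$
|Kg(x)|^2\le C\int\frac{k^2}{q+\delta^2}\le CL,\qquad
|Kg(x)-Kg(y)|^2\le|x-y|^2\int\frac{|t|^2k^2}q\le C|x-y|^2 .
$$
Outside $\Omega$ we have $Kg=-Qg$, and $\|Qg\|\le1$. Every point outside $\Omega$ is a corner of a unit cube outside $\Omega$. The Lipschitz bound therefore gives $|Kg|\le C$ outside $\Omega$. It follows that, for all $x,y\in\mathbb R^d$,
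$$
{\rm E}\,u(x)^2\le CL/n,\qquad {\rm E}\{u(x)-u(y)\}^2\le C(1+|x-y|^2)/n. \tag{5.7}
$$

*The prior.* Let $\psi_0(x)=L^{-d/2}\psi_*(x/L)$, where $\psi_*$ is smooth, has norm one and is supported in $(-1,1)^d$. Put
$$
v=u-\langle u,\psi_0\rangle\psi_0,\qquad \psi=\psi_0+v=\lambda\psi_0+u,\qquad f=\psi^2/\|\psi\|^2,
$$
with $\lambda=1-\langle u,\psi_0\rangle$. Then $f\in\mathcal F$ and $\|\psi\|^2=1+\|v\|^2$.

By (5.7) and Gaussian moment bounds, every fixed moment of $L\|v\|^2$ and of $\lambda$ is bounded. Also $|\nabla\psi_0|\le Cn^{-1/2}$, so $\psi$ satisfies the increment bound in (5.7).

*Integration by parts.* Define
$$
S(g)=\frac1n\sum_i\frac{g(X_i)}{\psi(X_i)}-\frac{\langle g,\psi\rangle}{\|\psi\|^2}.
$$
Given $u$, this is centred with variance at most $\|g\|^2/(n\|\psi\|^2)$. Moreover $S(\psi)=0$ and $\hat f(x)-f(x)=S(k_x\psi)-Qf(x)$.

For $x\in\Omega$, the Gaussian variable $4nQu(x)$ has covariance $k_x(y)$ with $u(y)$. Moving $u$ in the direction $k_x$ moves $\psi$ in the direction $j_x=k_x-K\psi_0(x)\psi_0$, and changes the log-likelihood at rate $2nS(j_x)$.

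Apply Gaussian integration by parts to $\psi(x)\prod_if(x_i)$, with the data held fixed. This function of $u$ is smooth with polynomially bounded derivative, since $\|\psi\|\ge1$. We find that
$$
2\psi(x)Qu(x)-\psi(x)S(j_x)-j_x(x)/(2n) \tag{5.8}
$$
has conditional mean zero given the data. For $x\notin\Omega$ it vanishes identically.

Add (5.8) to $\hat f(x)-f(x)$ and call the sum $R(x)$. Then $\hat f-{\rm E}(f|X)={\rm E}(R|X)$. Put $\Gamma(x)=\int K(x-y)\{\psi(y)-\psi(x)\}^2dy$. The identities $Q(\psi^2)=2\psi Q\psi-\Gamma$ and $S(\psi_0)=-S(v)$ give
$$
\begin{aligned}
R(x)={}&S\big(k_x\{\psi-\psi(x)\}\big)-\psi(x)K\psi_0(x)S(v)-j_x(x)/(2n)\\
&+\Gamma(x)-2\lambda\psi(x)Q\psi_0(x)+(1-\|\psi\|^{-2})Q(\psi^2)(x).
\end{aligned}
$$

We bound the expected squared norm of each of the six terms.

(i) The first, third and fourth are each $O(L^d/n^2)$. For the first use the variance bound for $S$ and the increment bound. For the third, $j_x(x)$ is bounded and vanishes outside $\Omega$. For the fourth use Jensen's inequality, noting that the increment vanishes unless $x$ or $y$ is in $\Omega$.

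(ii) The second is at most $CL^{-d}\,{\rm E}\|v\|^2/n\le CL^{-d-1}/n$.

(iii) The fifth is $O(L^{-d-4})$, since $|Q\psi_0|\le CL^{-d/2-2}$.

(iv) By Jensen's and Hölder's inequalities, the sixth is at most
$$
{\rm E}\,\|v\|^4\iint K(x-y)\{\psi(x)-\psi(y)\}^2\{\psi(x)+\psi(y)\}^2dx\,dy\le\frac{C}{nL^2}\,{\rm E}\|\psi\|^2 .
$$

All these bounds are $O(\mu)$. Hence ${\rm E}\|\hat f-{\rm E}(f|X)\|^2\le{\rm E}\|R\|^2\le C\mu$, and Theorem 2 is proved. $\square$

## 6. Supplementary remarks.

**6.1. Other estimators to be dominated.** The Proposition uses only two-sided bounds on $p/\hat f$. It therefore applies to the Efron–Tibshirani, Hjort–Glad and local likelihood estimators, once their ratios to $\hat f$ are truncated to $[n^{-a/2},n^{a/2}]$ and the result is renormalised. Each of these can be improved by $e^{-C\ell^2}$ at every density, however its parameters are chosen. We have carried out the switching argument only for the kernel estimator itself.

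**6.2. Combining the theorems.** Take the normal kernel, $d=1$ and a fixed $h$ of order $n^{-1/5}$. Mix the estimator of Section 3.1 with that of Section 5.1, giving weight $n^{-1/4}$ to the latter. By convexity the mixture has a uniform gain that is polynomial in $1/n$, and its risk bound at the normal model increases by only $o(1/n)$. For general selectors we do not claim that the margin in (1.2) is the best possible.

**6.3. Practical scope.** The thresholds $n_0$ and $n_1$ produced by the proofs are large, and we make no claim about moderate samples. The correction in Section 4.1 is explicit but is not meant for computation. The test (4.6) is easy to compute. Used with $\hat f$ in place of $f^\circ$, it satisfies (1.3), and its risk never exceeds that of the kernel estimator by more than $n^Ce^{-\ell^3}$. The correction removes this last excess, which Section 3.3 shows cannot be done for a histogram.
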